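# Measuring Diversity: No Closed Formula Satisfies the Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mironov and Prokhorenkova proposed three axioms for a diversity measure (monotonicity, uniqueness, and continuity) and found that every measure in common use violates one of them. We prove that this is unavoidable. For $n$ objects with arbitrary pairwise distances, a formula satisfying the axioms must nest $\Omega(n^{1/11})$ aggregations over the objects, even if arbitrary functions may be applied between aggregations. Sums, extrema, determinants, eigenvalues, matrix inverses, and spanning-tree weights each cost $O(\log n)$, so no fixed combination of them works. This bound is unconditional. Next, we show that every measure satisfying the axioms with polynomial numerical resolution is P-hard under polylogarithmic-space reductions. It therefore has no efficient parallel algorithm unless EXP = PSPACE. The source of both results is that the axioms force a measure to separate graphs with a $k$-clique from $(k-1)$-colorable graphs. We prove both bounds for this separation problem, so they also hold for the Lovász theta function.

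## 1 Introduction

Diversity scores are used to compare generative models, to build recommendation lists, and to assess how much of chemical space a dataset covers (Friedman & Dieng, 2023; Wilhelm et al., 2018; Xie et al., 2023). Most of these scores are short formulas in the matrix of pairwise distances or similarities, such as an average, a minimum, a determinant, or the entropy of a spectrum.

Mironov & Prokhorenkova (2025) asked what makes such a score reliable. They formulated three axioms, checked fourteen known measures, and found a violation for each. They also gave two measures that satisfy the axioms but are NP-hard to compute, and asked whether a practical one exists or all of them are NP-hard. Ban et al. (2026) have since found a tractable measure for points in Euclidean space, leaving the unrestricted setting aside. In that setting, the only obstruction we know of that applies to a whole class of formulas is a proposition of Mironov & Prokhorenkova (2025) that excludes additive ones.

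We work in the original setting, where the distances need not satisfy the triangle inequality, and we ask how complicated *every* measure with the three properties has to be.

Our main result is that no closed formula can satisfy the axioms. We define the depth of a formula as the number of nested passes over the objects, and we treat all other computation as free. Each polynomial-time measure in the review above has depth $O(\log n)$. We prove that the axioms require depth $\Omega(n^{1/11})$. Since depth $n$ suffices for any measure, the least possible depth is $n^{\Theta(1)}$. The proof uses no complexity assumption and no property of the measure besides the axioms.

Then, we consider arbitrary algorithms. Under a mild and necessary condition on numerical precision, two evaluations of any measure with the three properties determine the output of a Boolean circuit. Thus, such measures cannot be efficiently parallelized unless EXP = PSPACE. Finally, we discuss why they are also hard to update when one object is replaced.

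These results do not show NP-hardness, and they do not exclude a sequential polynomial-time algorithm. They show that such an algorithm cannot resemble the formulas in use.

## 2 Measuring Diversity with Formulas

In this section, we make the notion of a formula precise. A collection $X=(x_1,\dots,x_n)$ is described by its distance matrix $(d_{ij})$. Let $D_n$ be the set of symmetric nonnegative $n\times n$ matrices with zero diagonal in which $d_{ij}=0$ implies that rows $i$ and $j$ are equal. Objects at distance $0$ are *duplicates*. A *diversity function* is a permutation-invariant map $F:D_n\to\mathbb R$. A *measure* consists of one diversity function for each $n$, with no relation required between different $n$.

**Definition 2.1.** Fix $n$. *Expressions* in index variables $i,j,\dots$, which range over $[n]$, are built by three rules.

1. The distance $d_{ij}$ and the indicator of $i=j$ are expressions of depth $0$.
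2. If $\Psi_1,\dots,\Psi_s$ are expressions and $g$ is any function, then $g(\Psi_1,\dots,\Psi_s)$ is an expression. Its depth is the largest depth of an argument.
3. If $\Psi$ is an expression, then so is the multiset $\{\!\{\Psi : i\in[n]\}\!\}$. This binds the index $i$ and increases the depth by one.

A *formula* is a real-valued expression with no free indices.

Intermediate values may lie in any set. The functions $g$ may depend on $n$ and need not be continuous or computable. The length of a formula and the number of its indices are unrestricted. Depth is the analog of quantifier depth in counting logic, and Geerts & Reutter (2022) use a similar language to describe graph neural networks.

A sum, product, minimum, maximum, or quantile over an index is a function of a multiset, so it adds one to the depth. Many other operations are almost as cheap. Put $L=\lceil\log_2 n\rceil$.

**Proposition 2.2.** Applied to a matrix whose entries are given by an expression, each of the following operations adds at most $L+2$ to the depth: the determinant, the spectrum, the inverse, a spectral function $f(M)$ of a symmetric matrix, shortest-path distances, single-linkage distances, and the weight of a minimum spanning tree. Every diversity function has a formula of depth $n$.

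The proof is in Appendix A. Table 1 lists the resulting bounds, with similarities taken to be any function of the distances. Its first two rows contain all twelve polynomial-time measures reviewed by Mironov & Prokhorenkova (2025).

**Table 1.** Depth of diversity measures

| Measure | Depth |
|---|---|
| Average, SumAverage, Diameter, SumDiameter, Bottleneck, SumBottleneck, Energy, Unique, RKE, Species | $\le 2$ |
| Vendi Score, DPP | $\le L+1$ |
| Weight of a minimum spanning tree | $\le L+2$ |
| Sum of the entries of the inverse similarity matrix (Solow & Polasky, 1994) | $\le L+3$ |
| Invariant network with $\ell$ layers, each aggregating over at most $p$ indices | $\le p\ell$ |
| **Any measure satisfying the three axioms** | $\Omega(n^{1/11})$ |

## 3 Consequences of the Axioms

We first recall the axioms, then identify a graph problem that they force a measure to solve, and finally discuss earlier work.

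### 3.1 Axioms for Diversity

The following properties are due to Mironov & Prokhorenkova (2025).

**Axiom 1 (Monotonicity).** If $A,B\in D_n$ are different and $A\ge B$ entrywise, then $F(A)>F(B)$.

**Axiom 2 (Uniqueness).** If an object at positive distance from all the others is replaced by a duplicate of one of them, then $F$ strictly decreases.

**Axiom 3 (Continuity).** $F$ is continuous on $D_n$.

We call $F$ *axiomatic* if it has all three properties. We use one fact from the same paper (Proposition 6.1 there): the value of an axiomatic $F$ depends only on the distinct objects in the collection, and not on which of them are duplicated. In particular, all collections in $D_n$ with exactly $k$ distinct objects, at mutual distance $1$, have the same diversity. We denote it by $\lambda_k$.

### 3.2 Cliques and Colorings

For a graph $G$ on $[n]$ and $0<\epsilon<1$, let $D_\epsilon(G)\in D_n$ put distance $1$ on edges and distance $\epsilon$ on non-edges. A clique is then a set of mutually distant objects, and a proper coloring is a partition into tight clusters.

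**Lemma 3.1.** Let $F:D_n\to\mathbb R$ be axiomatic. For all sufficiently small $\epsilon>0$, all $2\le k\le n$, and all graphs $G$ on $[n]$:

- if $G$ has a $k$-clique, then $F(D_\epsilon(G))\ge\lambda_k$;
- if $G$ is $(k-1)$-colorable, then $F(D_\epsilon(G))\le\lambda_k-\epsilon$.

We prove the lemma in Appendix B. The *resolution* $\mathrm{res}(n)$ of $F$ is the least positive integer such that the lemma holds for all $\epsilon\le 2^{-\mathrm{res}(n)}$. Informally, it is the number of bits needed to see that $k-1$ tight clusters are less diverse than $k$ separated objects. The two measures of Mironov & Prokhorenkova (2025), MultiDimVolume and IntegralMaxClique, have resolution $O(\log n)$ (Appendix B).

### 3.3 Related Results in Previous Works

Dowden (2011) studied nearly the same axioms for metrics and satisfied them by a recursion over all subsets. Ban et al. (2026) satisfy the axioms on Euclidean inputs with the volume of a union of kernel solids. They compute it exactly in dimensions up to three and approximate it by sampling in higher dimensions. Their hardness results, like those of Mironov & Prokhorenkova (2025), concern particular measures.

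Separating cliques from colorings is a classical problem. It is solvable in polynomial time by the theta function (Lovász, 1979; Grötschel et al., 1981), but it needs exponentially large monotone circuits (see Tardos, 1988; Pudlák, 1997). The latter bounds do not cover formulas with subtraction, division, or eigenvalues.

Lower bounds for counting logic are usually derived from systems of parity equations (Cai et al., 1992) by means of bijective games (Hella, 1996). Berkholz & Nordström (2016) and Grohe et al. (2023) prove strong bounds on the depth needed to distinguish non-isomorphic structures. The latter paper uses layered expanders and is the closest to our construction. We need more than non-isomorphism: one graph must have a coloring with fewer colors than the clique number of the other. The usual bounds on the number of variables cannot supply this, since semidefinite programs can be approximated in fixed-point logic with counting (Atserias & Fijalkow, 2023).

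Our circuit encoding adapts the low-degree fingerprints used for refereed games (Feige & Kilian, 1997) and no-signaling proofs (Kalai et al., 2014). Kalai et al. (2016) used such proofs to obtain hardness of linear programming in small space. The step that we add is the conversion of a linear refutation into a coloring.

## 4 Lower Bounds for Measures with All Three Properties

**Depth of formulas.** The following theorem is our main result.

**Theorem 4.1.** There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, no formula of depth at most $cn^{1/11}$ defines an axiomatic diversity function on $D_n$.

Thus, a measure built by composing a fixed number of the operations of Section 2 violates an axiom for every sufficiently large $n$. The same holds for polylogarithmically many compositions. Changing the kernel, tuning parameters as functions of $n$, or taking weighted sums of such measures does not help.

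By Lemma 3.1, the theorem follows from a statement about graphs.

**Theorem 4.2.** There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, there are an integer $2\le k\le n$ and graphs $G_0,G_1$ on $n$ vertices with the following properties:

- $G_0$ has a $k$-clique and $G_1$ is $(k-1)$-colorable;
- for every $0<\epsilon<1$, every formula of depth at most $cn^{1/11}$ takes the same value on $D_\epsilon(G_0)$ and $D_\epsilon(G_1)$.

The two properties pull in opposite directions. A coloring is a very simple proof that $G_1$ has no $k$-clique, while the second property says that this absence is well hidden.

We reconcile them in two steps. In Appendix C, we turn a system of constraints into a graph so that a solution gives a clique and a refutation by counting gives a coloring. The size of the graph is proportional to the largest weight in the refutation. In Appendix D, we build a system on a sparse layered graph in which every node has $\Delta$ edges to each adjacent layer. The values around each node must form a Reed–Solomon codeword. A nonzero codeword is nonzero on all but three of the downward edges, which gives a refutation with weights at most $\Delta$ across $\Delta/3$ layers. At the same time, any four entries of a codeword are free, which hides the contradiction from formulas of depth $o(\Delta)$.

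**Parallel algorithms.** An algorithm may use the order in which the objects are listed, so it need not correspond to a shallow formula. The next theorem covers such algorithms. To *evaluate* $F$ means to output $F(D)$ within $2^{-p}$, given a rational matrix $D$ and an integer $p$ in unary.

**Theorem 4.3.** A Boolean circuit of size $s$ with given inputs can be mapped, in space $O(\log^2 s)$, to a graph $G$ and an integer $k$ such that $G$ has a $k$-clique if the output is $1$ and is $(k-1)$-colorable otherwise.

Consequently, let $F$ be an axiomatic measure with polynomially bounded resolution. Every problem in P reduces in polylogarithmic space to two evaluations of $F$. If $F$ can be evaluated in polylogarithmic space, and in particular if it can be evaluated in uniform NC, then EXP = PSPACE.

The proof is in Appendix E. The reduction has quasi-polynomial size $s^{O(\log s)}$.

Some condition on the resolution is necessary here. Let $m_k$ be the largest product of pairwise distances over $k$ of the objects, as in MultiDimVolume, and consider
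$$\sum_{k=2}^n 2^{-n^k}\frac{m_k}{1+m_k}.$$
This measure is axiomatic by the same proof as MultiDimVolume. At precision $2^{-p}$, only the terms with $n^k\le p+2$ matter, and they can be computed in NC by enumeration. The hard terms are hidden in exponentially distant digits. Theorem 4.1 applies even to this measure.

Theorems 4.2 and 4.3 also have the following immediate consequence.

**Corollary 4.4.** Let $f$ be any graph parameter lying between the clique number and the chromatic number, such as the Lovász theta function of the complement. A formula that approximates $f$ within $1/3$ on $n$-vertex graphs has depth $\Omega(n^{1/11})$. Computing such an approximation is P-hard under polylogarithmic-space reductions.

## 5 Discussion

Diversity is often optimized by replacing one object at a time. With this in mind, Mironov & Prokhorenkova (2025, Proposition 6.2) show that an axiomatic function is not the sum of a score for one object and a score for the rest. They leave open other ways of combining the two scores. These fail as well.

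**Proposition 5.1.** For $n\ge5$, no axiomatic diversity function has the form
$$F(X)=\Gamma\big(d_{12},\dots,d_{1n},\,Q(x_2,\dots,x_n)\big),$$
where $\Gamma$ is arbitrary and $Q$ is a real-valued function of the distances among $x_2,\dots,x_n$ that is continuous where these distances are positive.

One may instead keep a whole data structure and hope for updates in linear time. The online matrix–vector (OMv) conjecture of Henzinger et al. (2015) rules out even subquadratic time.

**Proposition 5.2.** Let $F$ be axiomatic with polylogarithmic resolution, and let $\gamma>0$. Suppose that, for any polylogarithmic precision of the distances and of the answer, a data structure with polynomial preprocessing can replace one object and report $F$ in amortized time $O(n^{2-\gamma})$. Then the OMv conjecture is false.

Both propositions are proved in Appendix F.

Lemma 3.1 also explains the cost of obtaining monotonicity by construction, as MultiDimVolume does with sums, products, and maxima. Pudlák (1997) proved that, for a suitable $k$, a circuit with nondecreasing real gates of fan-in two needs $2^{\Omega((n/\log n)^{1/3})}$ gates to separate $k$-cliques from complete $(k-1)$-partite graphs. Encoding a graph as $D_\epsilon(G)$ and comparing with $\lambda_k$ are nondecreasing operations. Hence the same bound holds for every such circuit that computes an axiomatic function.

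**Limitations in practice.** Theorem 4.1 is asymptotic, its constants are poor, and we do not claim that the exponent $1/11$ is optimal. Also, the matrices $D_\epsilon(G)$ violate the triangle inequality, as the original framework permits. Our bounds say nothing about measures required to satisfy the axioms only on metric or Euclidean inputs. A user who needs both a closed formula and the axioms for all $n$ must therefore restrict the admissible distances.

## 6 Conclusion

We showed that monotonicity, uniqueness, and continuity together force a diversity measure to separate cliques from colorings. This task requires formulas of polynomial depth and is P-hard under polylogarithmic-space reductions. The failures of averages, energies, determinants, and spectral entropies, previously found one at a time, therefore cannot be repaired by a better formula of the same kind. A natural question for future work is the exact exponent of the least depth, which lies between $1/11$ and $1$.

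## A Depth of Standard Operations

We prove Proposition 2.2.

**Linear algebra.** A matrix product adds one to the depth. By splitting exponents in half, we obtain all of $M^0,\dots,M^n$ at additional depth $L$, and their traces at additional depth $L+1$. By Newton's identities, the traces determine the spectrum and the determinant. The inverse (by Cayley–Hamilton) and $f(M)$ (by interpolation at the eigenvalues) are polynomials in $M$ of degree less than $n$. Their coefficients are functions of the spectrum, so they need no further depth.

**Paths and trees.** For a nonnegative symmetric matrix with zero diagonal, $L$ squarings in the $(\min,+)$ semiring give the shortest-path distances. In the $(\min,\max)$ semiring, they give the single-linkage distances $u_{ij}$. The number of clusters at threshold $t$ is $c_t=\sum_i 1/|\{j:u_{ij}\le t\}|$, and the weight of a minimum spanning tree is $\int_0^\infty(c_t-1)\,dt$. This is a function of the doubly nested multiset of the $u_{ij}$, so it has additional depth $L+2$.

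**Arbitrary functions.** Take the expression that lists all distances and equalities among indices $i_1,\dots,i_n$, and bind these indices one by one. The result determines the distance matrix up to a permutation, so every diversity function is a function of it. ∎

## B Proof of Lemma 3.1

Take a collection with $k<n$ distinct objects at mutual distance $1$. Replace one of its duplicates by a new object at distance $1$ from the others. By uniqueness, $\lambda_k<\lambda_{k+1}$.

**Cliques.** Let $K$ be a $k$-clique of $G$. Starting from $D_\epsilon(G)$, replace the objects outside $K$, one at a time, by duplicates of a fixed object in $K$. Each removed object is at positive distance from all the others, so each step decreases $F$. The final value is $\lambda_k$.

**Colorings.** For a partition $P$ of $[n]$ into $j<n$ nonempty classes, let $C_\epsilon(P)$ have distance $\epsilon$ within classes and $1$ between them. By continuity, $F(C_\epsilon(P))\to\lambda_j<\lambda_{j+1}$ as $\epsilon\to0$. There are finitely many partitions, so for all small $\epsilon$,
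$$F(C_\epsilon(P))\le\lambda_{j+1}-\epsilon\quad\text{for every }P.\tag{1}$$
If $P$ is a proper coloring of $G$ with $j\le k-1$ classes, then $D_\epsilon(G)\le C_\epsilon(P)$ entrywise. Monotonicity and (1) give $F(D_\epsilon(G))\le\lambda_k-\epsilon$. ∎

For MultiDimVolume, $\lambda_j=j-1$ and $F(C_\epsilon(P))\le\lambda_j+n\epsilon$. For IntegralMaxClique, $\lambda_j=\binom j2$ and $F(C_\epsilon(P))\le\lambda_j+\binom n2\epsilon$. In both cases, (1) holds for $\epsilon\le n^{-2}$.

## C From Constraints to Graphs

A *constraint system* $\mathcal S$ has finitely many variables with a common finite domain $\Sigma$, where $|\Sigma|\ge2$. Each constraint $C$ has a nonempty set of variables $\mathrm{sc}(C)$ and a nonempty set $L_C\subseteq\Sigma^{\mathrm{sc}(C)}$ of allowed assignments. A *solution* is an assignment to all variables that every constraint allows.

A *refutation of weight $B$* is a family of functions $y_{C,x}:\Sigma\to\{-B,\dots,B\}$, one for each $C$ and $x\in\mathrm{sc}(C)$, such that
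$$\sum_{C:\,x\in\mathrm{sc}(C)}y_{C,x}\equiv0\ \text{ for every }x,\qquad \sum_C\max_{\alpha\in L_C}\sum_{x\in\mathrm{sc}(C)}y_{C,x}(\alpha_x)<0.\tag{2}$$

We define a graph $G(\mathcal S,B)$ that depends only on $\mathcal S$ and $B$. It is a variant of the consistency graph of Feige et al. (1996).

A *token* is a tuple $(C,x,a,b)$ with $x\in\mathrm{sc}(C)$, $a\in\Sigma$, and $b\in[2B]$. Let $k$ be the number of tokens. A *holder* is a constraint or a variable. What it can hold depends on a *label*:

- a constraint $C$ with label $\alpha\in L_C$ can hold the tokens $(C,x,a,b)$ with $a=\alpha_x$;
- a variable $x$ with label $a'\in\Sigma$ can hold the tokens $(C,x,a,b)$ with $a\ne a'$.

The vertices are the triples (token, holder, label) in which the holder with that label can hold the token. Two vertices are adjacent unless they have the same token, or have the same holder and different labels. The number of vertices is at least $k$ and equals
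$$2B\sum_C|\mathrm{sc}(C)|\,\big(|L_C|+|\Sigma|(|\Sigma|-1)\big).\tag{3}$$

**Lemma C.1.** If $\mathcal S$ has a solution, then $G(\mathcal S,B)$ has a $k$-clique. If $\mathcal S$ has a refutation of weight $B$, then $G(\mathcal S,B)$ is $(k-1)$-colorable.

*Proof.* A solution $\sigma$ gives every holder a label. Give the token $(C,x,a,b)$ to $C$ if $a=\sigma_x$, and to $x$ otherwise. The resulting $k$ vertices have different tokens, and each holder occurs with only one label. They form a clique.

Now suppose that we have a refutation. Call $(C,x,a,b)$ *marked* if $b\le B+y_{C,x}(a)$. Let $Y_x$ be the number of marked tokens with variable $x$, and let $Y=\sum_xY_x$. For each holder and label, number the marked tokens that it can hold by $1,2,\dots$. Color a vertex by its token if the token is unmarked. Otherwise, color it by the pair (holder, number of the token).

Consider two vertices of the same color. If the color is a token, they are non-adjacent. Otherwise, they have the same holder. If their labels differ, they are non-adjacent. If their labels agree, so do their tokens, and the vertices coincide. Thus, the coloring is proper.

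It remains to count the colors. Unmarked tokens use $k-Y$ of them. Let $\deg x$ be the number of constraints containing $x$. With label $a'$, the variable $x$ can hold
$$Y_x-\sum_{C:\,x\in\mathrm{sc}(C)}\big(B+y_{C,x}(a')\big)=Y_x-B\deg x$$
marked tokens. With label $\alpha$, the constraint $C$ can hold $B|\mathrm{sc}(C)|+\sum_xy_{C,x}(\alpha_x)$ marked tokens. Since $\sum_x\deg x=\sum_C|\mathrm{sc}(C)|$, the total number of colors is at most
$$k+\sum_C\max_{\alpha\in L_C}\sum_xy_{C,x}(\alpha_x)<k.\qquad∎$$

## D Proof of Theorem 4.2

Fix an integer $T\ge5$. Put $\Delta=3T$ and $m=300T^4$, and choose a prime $q$ with $2\Delta<q\le4\Delta$.

### D.1 A Sparse Layered Graph

Let $H$ be a multigraph with layers $V_0,\dots,V_T$ of $m$ *nodes* each. Between any two consecutive layers, it has $\Delta$ perfect matchings numbered $1,\dots,\Delta$. We regard $V_0$ as the bottom layer. For a set $S$ of nodes, let $E(S)$ be the set of edges with both ends in $S$.

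**Lemma D.1.** The matchings can be chosen so that $|E(S)|\le2|S|$ whenever $|S|\le T$.

*Proof.* Choose the matchings independently and uniformly, and fix $S$ of size $s$ with $1\le s\le T$. An edge is specified by its upper end and the number of its matching, so at most $s\Delta$ edges have their upper end in $S$. Any given $2s$ of them all have their lower ends in $S$ with probability at most $(s/m)^{2s}$. There are at most $2Tm$ nodes. Hence the probability that some set of size $s$ spans at least $2s$ edges is at most
$$\Big(\frac{2\mathrm eTm}{s}\Big)^s\Big(\frac{\mathrm e\Delta}{2}\Big)^{2s}\Big(\frac sm\Big)^{2s}=\Big(\frac{\mathrm e^3T\Delta^2s}{2m}\Big)^s\le\Big(\frac{9\mathrm e^3}{600}\Big)^s<3^{-s}.$$
The sum over $s\ge1$ is less than $1$. ∎

Fix such a multigraph $H$.

### D.2 Two Constraint Systems

The variables are the edges of $H$, with domain $\mathbb F_q$. Let $e$ be an edge at the node $v$ that belongs to a matching numbered $j$. Put $p(v,e)=j$ if $e$ goes down from $v$, and $p(v,e)=\Delta+j$ if it goes up. For fixed $v$, these are distinct elements of $\mathbb F_q$.

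Let $R_v$ be the linear space of vectors $(f(p(v,e)))_{e\ni v}$, where $f$ is a polynomial over $\mathbb F_q$ of degree at most $3$. It contains the all-ones vector $\mathbf 1$ and has two properties:

- **(R1)** a nonzero vector in $R_v$ has at most three zero entries;
- **(R2)** any four or fewer entries of a vector in $R_v$ can be prescribed arbitrarily.

Fix a node $v^*\in V_T$. For $\beta\in\{0,1\}$, the system $\mathcal S_\beta$ has one constraint for each node $v$. Its variables are the edges at $v$, and its allowed set is
$$L_v^\beta=\begin{cases}\{0\},&v\in V_0,\\ \{\beta\mathbf 1\},&v=v^*,\\ R_v,&\text{otherwise.}\end{cases}$$
Let $G_\beta=G(\mathcal S_\beta,\Delta)$. The two graphs have the same number $k$ of tokens. By (3), they also have the same number of vertices, which is at most
$$2\Delta\cdot(T+1)m\cdot2\Delta\cdot(q^4+q^2)=O(T^{11}).$$
Given a large $n$, choose $T=\Theta(n^{1/11})$ so that this number is at most $n$. Pad both graphs with the same isolated vertices to reach size $n$.

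**The clique.** The zero assignment solves $\mathcal S_0$, so $G_0$ has a $k$-clique by Lemma C.1.

**The coloring.** Put $w_t=3(T-t+1)\le\Delta$ for $1\le t\le T$. For an edge $e$ joining $u\in V_{t-1}$ to $v\in V_t$, define
$$y_{u,e}(a)=w_t\,[a\ne0],\qquad y_{v,e}(a)=-w_t\,[a\ne0].$$
The first condition in (2) holds. For the second, consider $\sum_{e\ni v}y_{v,e}(\alpha_e)$ with $\alpha\in L_v^1$.

- If $\alpha=0$, the sum is $0$. This covers all $v\in V_0$.
- If $v\in V_t$ with $0<t<T$ and $\alpha\ne0$, then by (R1) the sum is at most $\Delta w_{t+1}-(\Delta-3)w_t=3(w_t-\Delta)\le0$.
- If $v\in V_T$, every term is nonpositive. For $v=v^*$, the sum equals $-3\Delta$.

Thus, $\mathcal S_1$ has a refutation of weight $\Delta$, and $G_1$ is $(k-1)$-colorable.

### D.3 Extending Local Shifts

We use a closure argument of a kind familiar from lower bounds for convex relaxations (e.g., Benabbas et al., 2012), phrased through a predimension as in Hrushovski (1993).

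For a set $S$ of nodes, put $\delta(S)=5|S|-2|E(S)|$. By Lemma D.1,
$$|S|\le\delta(S)\quad\text{whenever }|S|\le T.\tag{4}$$
Call $S$ *closed* if $|S|\le T$ and $\delta(S')>\delta(S)$ for every $S'\supsetneq S$ with $|S'|\le T$.

Every set $S$ with $|S|\le T$ has a closed superset $\bar S$ with $\delta(\bar S)\le\delta(S)$. To find it, minimize $\delta$ over the supersets of size at most $T$, and take an inclusion-maximal minimizer.

A *shift* on $S$ is a family $\phi=(\phi_v)_{v\in S}$ with $\phi_v\in R_v$ such that $\phi_u(e)=\phi_v(e)$ for every edge $e\in E(S)$ with ends $u,v$.

**Lemma D.2.** If $S$ is closed, $S\subseteq S'$, and $|S'|\le T$, then every shift on $S$ extends to a shift on $S'$.

*Proof.* We use induction on the size of $U=S'\setminus S$. Suppose that $U$ is nonempty. Since $\delta(S')>\delta(S)$, fewer than $5|U|/2$ edges of $E(S')$ touch $U$. Hence some $u\in U$ lies on at most four edges of $E(S')$. Extend the shift to $S'\setminus\{u\}$ by induction. Then use (R2) to choose $\phi_u$ that agrees with it on these edges. ∎

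A *position* is a closed set $S\ni v^*$ together with a shift $\phi$ on $S$ such that:

- $\phi_{v^*}=\mathbf 1$;
- $\phi_v=0$ for all $v$ outside the connected component of $v^*$ in the induced graph $H[S]$.

A path from $v^*$ to $V_0$ has at least $T+1$ nodes, so this component avoids $V_0$. Therefore, in every position,
$$L_v^0+\phi_v=L_v^1\quad\text{for all }v\in S.\tag{5}$$
There is a position with $\delta(S)\le5$: take $S=\overline{\{v^*\}}$, and let $\phi$ be $\mathbf 1$ on the component of $v^*$ and $0$ elsewhere.

**Lemma D.3.** Let $(S,\phi)$ be a position with $\delta(S)\le T-5$, and let $v$ be any node. There is a position $(S',\phi')$ such that $S\cup\{v\}\subseteq S'$, $\phi'$ extends $\phi$, and $\delta(S')\le\delta(S)+5$.

*Proof.* By (4), $|S\cup\{v\}|\le T$. Let $S'=\overline{S\cup\{v\}}$. Then $\delta(S')\le\delta(S\cup\{v\})\le\delta(S)+5$. Extend $\phi$ to $S'$ by Lemma D.2, and then set it to zero on every component of $H[S']$ that does not contain $v^*$. The result is still a shift. A node of $S$ in such a component was not connected to $v^*$ in $H[S]$, so its value was already zero. Thus, the result still extends $\phi$. ∎

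### D.4 Shallow Formulas Agree on the Two Graphs

The *site* of a vertex with token $(v,e,a,b)$ is the node $v$. Its holder is either $v$ or $e$. A position $(S,\phi)$ defines a partial map $\tau_\phi$ from $G_0$ to $G_1$. This map fixes the padding vertices. On a vertex with site $v\in S$, it acts as follows:

- the token $(v,e,a,b)$ becomes $(v,e,a+\phi_v(e),b)$;
- the holder is unchanged;
- the label is increased by $\phi_v$ if the holder is $v$, and by $\phi_v(e)$ if the holder is $e$.

By (5), for each $v\in S$ this is a bijection between the vertices with site $v$ in $G_0$ and those in $G_1$.

The map preserves both equality and inequality of tokens and of holders. If two vertices in its domain have the same holder, their labels are increased by the same amount. This is clear when they have the same site. Otherwise, the holder is an edge $e$ and the sites are its two ends $u,v\in S$, where $\phi_u(e)=\phi_v(e)$. Consequently, $\tau_\phi$ is injective and preserves both adjacency and non-adjacency.

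**Lemma D.4.** Let $\Psi$ be an expression of depth at most $r$, and let $(S,\phi)$ be a position with $\delta(S)\le T-5r$. Assign vertices in the domain of $\tau_\phi$ to the free indices of $\Psi$. Then the value of $\Psi$ on $D_\epsilon(G_0)$ equals its value on $D_\epsilon(G_1)$ at the images of these vertices.

*Proof.* We use induction on the construction of $\Psi$, for all $r$ and all positions at once. For rule 1, the claim follows from the properties of $\tau_\phi$ just proved. For rule 2, it is immediate.

Let $\Psi=\{\!\{\Psi':i\in[n]\}\!\}$, so that $r\ge1$ and $\Psi'$ has depth at most $r-1$. For each node $v$, Lemma D.3 gives a position $(S_v,\phi^v)$ that extends $(S,\phi)$, contains $v$, and has $\delta(S_v)\le T-5(r-1)$. Define $\pi$ to be $\tau_{\phi^v}$ on the vertices with site $v$, and the identity on padding vertices. Then $\pi$ is a bijection between the full vertex sets of $G_0$ and $G_1$.

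Let $x$ be a vertex of $G_0$. Apply the induction hypothesis to $\Psi'$ with the position $(S_v,\phi^v)$ if $x$ has site $v$, and with $(S,\phi)$ if $x$ is a padding vertex. In both cases, the other free indices are mapped as by $\tau_\phi$. So the value of $\Psi'$ at $i=x$ on $D_\epsilon(G_0)$ equals its value at $i=\pi(x)$ on $D_\epsilon(G_1)$. Since $\pi$ is a bijection, the two multisets coincide. ∎

Apply Lemma D.4 to a position with $\delta(S)\le5$. All formulas of depth at most $T/5-1$ agree on the two matrices. Since $T=\Theta(n^{1/11})$, this proves Theorem 4.2.

For Theorem 4.1, let $F$ be axiomatic and take $\epsilon$ as in Lemma 3.1. Then $F(D_\epsilon(G_0))\ge\lambda_k>F(D_\epsilon(G_1))$, so $F$ is not given by such a formula. ∎

## E Proof of Theorem 4.3

The circuit value problem is P-complete (Ladner, 1975). After converting to NAND gates and inserting unused gates, we may assume that the circuit is
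$$z_0=0,\qquad z_t=1-z_{t'}z_{t''}\quad(1\le t<s),\tag{6}$$
where $t',t''<t$ are the inputs of gate $t$, $s=2^\ell\ge2$, and the output is $z_{s-1}$. Choose a prime $q$ with $2s\ell<q\le4s\ell$.

**Symbols and equations.** We treat $z_0,\dots,z_{s-1}$ as symbols and add symbols for fingerprints of the first $t$ gates. For each $0\le t<s$, take a complete binary tree of height $\ell$ with leaves $0,\dots,s-1$. Leaf $p$ carries the symbol $z_p$ if $p\le t$, and $z_0$ otherwise.

For each tree node of height $h\ge1$ and each $(\rho_1,\dots,\rho_h)\in\mathbb F_q^h$, introduce a new symbol $u$ and the equation
$$u=u'+\rho_hu''.\tag{7}$$
Here $u'$ and $u''$ are the symbols of the left and right children for $(\rho_1,\dots,\rho_{h-1})$. Note that they do not depend on $\rho_h$.

For $\rho\in\mathbb F_q^\ell$, let $H_t^\rho$ be the symbol at the root of tree $t$. Let $c_p(\rho)$ be the product of those $\rho_h$ for which the path from leaf $p$ reaches height $h$ from a right child. Add the equations
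$$H_0^\rho=0,\qquad H_t^\rho=H_{t-1}^\rho+c_t(\rho)z_t\quad(1\le t<s).\tag{8}$$
Equations (6) and (7) give each symbol a unique *true value* in $\mathbb F_q$. The true value of $H_t^\rho$ is $\sum_{p\le t}c_p(\rho)z_p$, so the true values also satisfy (8).

**The constraint system.** The variables are the ordered pairs of symbols, with domain $\mathbb F_q^2$. For each nonempty set $W$ of at most five symbols, there is a constraint on the variables $W\times W$. It allows the assignments $(u,v)\mapsto(\alpha(u),\alpha(v))$, where $\alpha:W\to\mathbb F_q$ satisfies every equation in (6)–(8) whose symbols all lie in $W$. The true values show that the allowed set is nonempty. One more constraint requires the variable $(z_{s-1},z_{s-1})$ to equal $(1,1)$.

If the circuit outputs $1$, the true values give a solution.

**The refutation.** Suppose that the circuit outputs $0$. The *error* of a coordinate is its assigned value minus the true value of its symbol. We use three kinds of indicators, each a function of a single variable:

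- $[u]$ indicates that the first coordinate of $(u,u)$ has nonzero error;
- $[u,v]$ indicates that $(u,v)$ has nonzero error in the first coordinate and zero error in the second;
- $g_r(u,v)$, for $r\in\mathbb F_q$, indicates that the errors $(\eta_1,\eta_2)$ of $(u,v)$ are not both zero and $\eta_1+r\eta_2=0$.

We list inequalities, each valid on all allowed assignments of one constraint. Fix $\rho$ and omit it from the notation. First, take
$$[H_0]\le0,\qquad 1\le[z_{s-1}],\qquad [z_{s-1}]\le[H_{s-1}]+[z_{s-1},H_{s-1}].$$
The middle inequality belongs to the output constraint. For each $1\le t<s$, also take
$$[H_t]\le[H_{t-1}]+[z_{t'},H_{t-1}]+[z_{t''},H_{t-1}].$$
This is valid for $W=\{H_{t-1},H_t,z_{t'},z_{t''},z_t\}$. Indeed, if the right side vanishes, then $H_{t-1}$, $z_{t'}$, and $z_{t''}$ have their true values, and so do $z_t$ and $H_t$ by (6) and (8).

Adding these inequalities and cancelling equal terms bounds $1$ by a sum of $2s-1$ terms $[z_p,H_t]$ with $p\le t$. The list of pairs $(p,t)$ does not depend on $\rho$.

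For each of these terms, let $u_0=z_p,u_1,\dots,u_\ell=H_t$ be the symbols on the path from leaf $p$ to the root of tree $t$. Take the inequalities
$$[u_0,u_0]\le0,\qquad [u_0,u_h]\le[u_0,u_{h-1}]+g_{\rho_h}(u_h',u_h'')\quad(1\le h\le\ell).$$
The second is valid for $W=\{u_0,u_h,u_h',u_h''\}$. To see this, suppose that the left side is $1$ and the first term on the right is $0$. Then the child $u_{h-1}$ has nonzero error while $u_h$ has zero error, so the last term is $1$ by (7).

Adding these inequalities as well bounds $1$ by a sum of $(2s-1)\ell$ terms $g_{\rho_h}(u_h',u_h'')$. Now sum over all $\rho\in\mathbb F_q^\ell$. Since $u_h'$ and $u_h''$ do not depend on $\rho_h$, the terms form $(2s-1)\ell q^{\ell-1}$ groups $\sum_{r\in\mathbb F_q}g_r(u',u'')$. For each group, add the inequality
$$\sum_{r\in\mathbb F_q}g_r(u',u'')\le1.$$
It is valid for $W=\{u',u''\}$, because a nonzero affine function has at most one root. All indicators have now cancelled, and what remains is
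$$q^\ell\le(2s-1)\ell\,q^{\ell-1},$$
which is false by the choice of $q$.

To obtain (2), write each inequality with its indicators on the left and its constant on the right. Let $y_{C,x}$ be the signed sum of the indicators of the variable $x$ in the inequalities belonging to $C$. The cancellation gives the first condition in (2). The constants sum to $(2s-1)\ell q^{\ell-1}-q^\ell<0$, which gives the second. There are at most $B=20s\ell q^\ell$ occurrences of indicators in total, so the refutation has weight $B$. By Lemma C.1, the graph $G=G(\mathcal S,B)$ has the required properties.

**Complexity.** Constructing $G$ does not require the true values or the refutation. A symbol, a token, and a vertex each have descriptions of $O(\log^2s)$ bits. Validity of a description and adjacency can be tested in that much space. Thus, $G$ has $n=s^{O(\log s)}$ vertices, and $(G,k)$ is computable in space $O(\log^2s)$.

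Let $p(n)\ge\mathrm{res}(n)$ be a polynomial, and put $\epsilon=2^{-p(n)}$. Evaluate $F(D_\epsilon(G))$ and $\lambda_k$, each within $\epsilon/8$. By Lemma 3.1, the computed difference is at least $-\epsilon/4$ if the circuit outputs $1$, and at most $-3\epsilon/4$ otherwise.

Both queries have length $s^{O(\log s)}$, and each of their bits can be recomputed in space $O(\log^2s)$. So a polylogarithmic-space algorithm for $F$ puts all of P in polylogarithmic space. Padding the inputs of a language in EXP to exponential length then gives EXP = PSPACE. Finally, uniform NC is contained in polylogarithmic space. ∎

## F Proofs of Propositions from Section 5

### F.1 Proof of Proposition 5.1

For $(a,b)\in[1,2]^2$, let $x_2,\dots,x_n$ have $d_{23}=a$, $d_{45}=b$, and all other distances equal to $1$. A continuous map from a square to $\mathbb R$ is not injective, so $Q$ takes the same value at two different pairs $(a,b)$ and $(a',b')$. We treat the case $b\ne b'$. The case $a\ne a'$ is the same with the roles of $(x_2,x_3)$ and $(x_4,x_5)$ exchanged.

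Add $x_1$ at distance $\epsilon$ from $x_2$ and at distance $2$ from the other objects. Call the result $X_\epsilon(a,b)$. Replacing $x_2$ by a duplicate of $x_1$ gives a collection $Z(b)$ that depends only on $b$. By uniqueness, $F(X_\epsilon(a,b))>F(Z(b))$.

On the other hand, raising $d_{2j}$ to $2$ for all $j\ge3$ does not decrease $F$, and it gives a matrix that tends to $Z(b)$ as $\epsilon\to0$. By continuity, $F(X_\epsilon(a,b))\to F(Z(b))$.

The assumed form of $F$ gives $F(X_\epsilon(a,b))=F(X_\epsilon(a',b'))$ for every $\epsilon$. Hence $F(Z(b))=F(Z(b'))$, which contradicts monotonicity. ∎

### F.2 Proof of Proposition 5.2

We use the following consequence of the OMv conjecture, proved by Henzinger et al. (2015). After polynomial preprocessing of $M\in\{0,1\}^{m\times m}$, no algorithm with error probability at most $1/3$ can answer $m$ online queries "is $u^\top Mv>0$?", with $u,v\in\{0,1\}^m$, in total time $O(m^{3-\gamma})$.

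Consider a graph $G$ on the $n=4m+2$ vertices $x$, $y$, and $a_i,a_i',b_i,b_i'$ for $i\in[m]$. Its only *non-edges* are:

- $a_ia_i'$ and $b_ib_i'$ for all $i$;
- $a_i'b_j'$ whenever $M_{ij}=1$;
- $xa_i$ whenever $u_i=1$, and $yb_j$ whenever $v_j=1$.

Suppose that $u^\top Mv=0$. Take $x$ and $y$. For each $i$, take $a_i'$ if $u_i=1$ and $a_i$ otherwise. For each $j$, take $b_j'$ if $v_j=1$ and $b_j$ otherwise. These vertices form a clique of size $2m+2$.

Suppose that $u_i=M_{ij}=v_j=1$ for some $i,j$. Then $\{x,a_i\}$, $\{a_i',b_j'\}$, $\{b_j,y\}$, and the remaining $2m-2$ non-edges of the first kind form a coloring with $2m+1$ colors.

Fix $\epsilon=2^{-p}$ for a polylogarithmic $p\ge\mathrm{res}(n)$, and compute $\lambda_{2m+2}$ within $\epsilon/8$ during preprocessing. By Lemma 3.1, the value of $F(D_\epsilon(G))$ within $\epsilon/8$ answers the query. A new query changes only the distances from $x$ and $y$, so it takes two replacements. The data structure would therefore answer $m$ queries in total time $O(m^{3-\gamma})$, where we may assume $\gamma<1$. ∎
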